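\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\col}{\mathbf{col}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:} }
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.} }
\newcommand{\done}{\hspace*{\fill}$\Diamond$\medskip}

\begin{document}

\title{\Large\bf Observability of Resistively Connected Descriptor Subsystems at Every Network Size: An $\ell_p$ Criterion and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when every networked dynamic system (NDS) obtained by joining copies of finitely many descriptor subsystems with resistors is completely observable, whatever its size and topology. When every port also has a resistor to ground, a necessary and sufficient condition is given for a prescribed frequency to be an unobservable mode of no such NDS. Besides a local rank test, it requires the zero output port signals of the subsystems to be dissipative in an $\ell_p$ sense for one common $p\in[1,\infty]$. Without grounding resistors the condition stays necessary, and it is sufficient if $1<p<\infty$ and the isolated subsystems are observable. The condition cannot be replaced by rank tests: for a three-port RC subsystem, the capacitances that make all networks observable form a set that is not semialgebraic. For a second such subsystem, when one capacitance exceeds its threshold by $\epsilon$, the smallest unobservable network has $\exp((\pi\sqrt8\ln8+o(1))/\sqrt\epsilon)$ subsystems. An excess of $0.5\%$ gives more than $10^{77}$. For general subsystems, the question has no polynomial time algorithm unless $\mathrm{P}=\mathrm{NP}$.
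\end{abstract}

\section{Introduction}

A large system is often assembled from a few types of components, and the components are usually designed before their number and connections are known. It is then desirable to certify observability or controllability once, from the components alone, for every system that may later be built from them.

For one given networked dynamic system (NDS), exact conditions are available. Heterogeneous state space subsystems are treated in \cite{Zhou2015,ZZ2019}, identical ones in \cite{Wang2016}, and descriptor subsystems by Zhou in \cite{Zhou2019}. In the last work, computations on individual subsystems reduce complete observability to rank conditions on matrices such as $X(\lambda_0)-\Phi Y(\lambda_0)$, where $\Phi$ is the subsystem connection matrix (SCM). Only finitely many frequencies $\lambda_0$ are needed when certain subsystem pencils have no $L$ blocks in their Kronecker canonical form (KCF), and such subsystems are recommended there. The final matrices still contain $\Phi$ and grow with the network. In the circuit example of \cite{Zhou2019}, however, this last dependence disappears. Any port of one subsystem may be joined by a resistor to any port of another, and the single inequality $R_{13}R_{24}\neq R_{23}R_{14}$ in each subsystem makes every such network completely observable.

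On the other hand, conditions independent of network size are familiar in stability analysis. It is proved in \cite{AS2013} that contraction in a weighted $\ell_p$ norm survives diffusive coupling. The sector containing the $\ell_p$ numerical range of a symmetric diffusion is determined in \cite{LP1995}. These results lead to sufficient conditions. For one fixed finite list of port signals, the existence of a resistor network that carries them is a linear program, whose dual is described in \cite{BMMS2019} in the language of cable webs. To our knowledge, no exact condition has been given when the number of subsystems and their signals are both free.

In this paper, we determine how far the conditions of \cite{Zhou2019} can be freed from the SCM, for the resistive connections of its example. The results are as follows.
\begin{itemize}
\item The SCM can be eliminated. If every port has a resistor to ground, an $\ell_p$ inequality and a rank test on the subsystems are necessary and sufficient for excluding an unobservable mode from all networks (Theorem~\ref{th:1}). No assumption is made on the KCF. Corollary~\ref{co:1} treats networks without these resistors.
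\item The outcome is in general not a rank condition, nor any other semialgebraic condition (Theorem~\ref{th:2}).
\item The smallest unobservable network can be doubly exponentially large in the bit length of one capacitance. For an explicit circuit, its size is determined up to a polylogarithmic factor (Theorem~\ref{th:3}).
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm decides the question (Corollary~\ref{co:2}).
\end{itemize}
The three lower bounds hold in the most favourable case of \cite{Zhou2019}, with no $L$ blocks and a single frequency $\lambda_0$.

The sufficiency part of Theorem~\ref{th:1} is essentially the inequality of \cite{LP1995}. The main contribution is the converse, which builds a finite network of unperturbed subsystems whenever all the inequalities fail. It uses a local to global principle for polynomials with positive coefficients, of the kind established in \cite{Polya1928,EMT2003}. A related emergence of $\ell_p$ quantities as the only obstructions is known in catalytic majorization \cite{AN2008,Turgut2007}. The damped sine sequences behind Theorem~\ref{th:3} are a classical device, used for polynomial multipliers in \cite{Curtiss1918} and for fronts with a cutoff in \cite{BD1997}.

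Section II states the problem and three lemmas. The criterion is given in Section III, and the lower bounds in Section IV. Section V evaluates them numerically, and Section VI lists what remains open. The longer proofs are collected in an appendix.

The real and complex fields are written $\mathcal R$ and $\mathcal C$, the imaginary unit $\ii$, and the complex conjugate $\bar z$. The symbol $\col\{\cdot\}$ stacks its arguments, and FCR abbreviates full column rank. A set \emph{positively spans} a finite dimensional real vector space if every vector is a nonnegative combination of its elements. Equivalently, no nonzero linear functional is nonnegative on the set. In that case a finite subset also positively spans the space, and continues to do so after small perturbations. Here $\mathcal C$ is regarded as $\mathcal R^2$.

\section{Problem Description and Some Preliminaries}

A \emph{library} is a finite set of subsystem types. Each type has the descriptor form of \cite{Zhou2019}, with real matrices:
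\begin{equation}
\begin{bmatrix}E\dot x\\ z\\ y\end{bmatrix}=
\begin{bmatrix}A_{\bf xx}&A_{\bf xv}\\ A_{\bf zx}&A_{\bf zv}\\ C_{\bf x}&C_{\bf v}\end{bmatrix}
\begin{bmatrix}x\\ v\end{bmatrix}.
\end{equation}
External inputs do not affect observability and are omitted. The internal input $v$ and the internal output $z$ have equal dimension, which may depend on the type. A pair $(v_j,z_j)$ is a \emph{port}, with potential $z_j$ and incoming current $v_j$.

An NDS consists of any finite number $N$ of copies of types in the library. Its stacked port signals satisfy $v=\Phi z$. The NDS is \emph{resistive} if this relation reads
\begin{equation}
v_a=\sum_{b\neq a}c_{ab}(z_b-z_a)-c_az_a,\qquad c_{ab}=c_{ba}\geq0,\quad c_a\geq0,
\label{eq:res}
\end{equation}
where $a$ and $b$ run through all ports. A resistive NDS is \emph{leaky} if every $c_a$ is positive. It is \emph{floating} if every $c_a$ is zero and no resistor joins two ports of the same subsystem. The networks in the example of \cite{Zhou2019} are floating.

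Let the system matrices now denote the block diagonal matrices of the whole NDS, and put
\begin{equation}
\Xi(\lambda)=\begin{bmatrix}\lambda E-A_{\bf xx}&-A_{\bf xv}\\ -C_{\bf x}&-C_{\bf v}\\ -\Phi A_{\bf zx}&I-\Phi A_{\bf zv}\end{bmatrix}.
\end{equation}
For $\lambda=\infty$, here and below, the block row $[\lambda E-A_{\bf xx}\;\;-A_{\bf xv}]$ means $[E\;\;0]$. We call $\lambda\in\mathcal C\cup\{\infty\}$ an \emph{unobservable mode} if $\Xi(\lambda)$ is not of FCR. By \cite[Theorem 2]{Zhou2019}, a well-posed and regular NDS is completely observable if and only if it has no unobservable mode. Section III is stated in terms of unobservable modes and needs neither hypothesis. All networks of Section IV satisfy both.

Fix $\lambda$. Let $\mathcal K=\mathcal R$ if $\lambda$ is real or infinite, and $\mathcal K=\mathcal C$ otherwise. For each type, consider the $\mathcal K$-linear space of pairs
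\[
w=(v,z),\qquad z=A_{\bf zx}x+A_{\bf zv}v,
\]
where $(x,v)$ solves $(\lambda E-A_{\bf xx})x-A_{\bf xv}v=0$ and $C_{\bf x}x+C_{\bf v}v=0$. Let $\mathcal S(\lambda)$ be the union of these spaces over the library. It is computed from each type separately.

\begin{lemma}\label{le:1}
(a) Suppose that $\col\{\lambda E-A_{\bf xx},C_{\bf x},A_{\bf zx}\}$ is of FCR for every type. Then $\lambda$ is an unobservable mode of an NDS if and only if its subsystems have pairs $w_1,\dots,w_N$, each in the space of its type, whose stacked signals satisfy $v=\Phi z$ and $z\neq0$. If this matrix is not of FCR for some type, $\lambda$ is an unobservable mode of every NDS containing that type.

(b) An unobservable mode of a resistive NDS with $N$ subsystems is also one of a floating NDS with $4N$ subsystems.
\end{lemma}

\pf{Proof} The first two block rows of $\Xi(\lambda)$ decouple over the subsystems, and the third says $v=\Phi z$. A null vector with $z=0$ has $v=0$, so its states are null vectors of the matrices in (a). Conversely, such states give a null vector of $\Xi(\lambda)$. This proves (a).

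For (b), take four copies of all the subsystems, carrying the null vector with signs $+,+,-,-$. Within each pair of equal sign, replace $c_{ab}$ by two resistors of the same conductance, each joining port $a$ of one copy to port $b$ of the other. Replace $c_a$ by a conductance $c_a/2$ between the ports $a$ of the first and third copies, and likewise of the second and fourth. All port currents are unchanged. \done

For any function $g$, Equation (\ref{eq:res}) gives
\begin{equation}
\sum_a\re[\bar v_ag(z_a)]=-\sum_{a<b}c_{ab}\re\big[(\bar z_a-\bar z_b)(g(z_a)-g(z_b))\big]-\sum_ac_a\re[\bar z_ag(z_a)].
\label{eq:sum}
\end{equation}
The next lemma supplies functions for which the right side has a sign. For power functions, it is the scalar inequality underlying \cite{LP1995}.

\begin{lemma}\label{le:2}
For $z\neq0$ let $g(z)=z(\alpha|z|^{p-2}+\ii b(|z|))$, where $\alpha$ and $b$ are real and $b'(r)=\gamma r^{p-3}$. If $h=(h_1+\ii h_2)z/|z|$ with real $h_1,h_2$, then
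\begin{equation}
\frac{d}{dt}\re[\bar hg(z+th)]\Big|_{t=0}=|z|^{p-2}\big(\alpha(p-1)h_1^2+\gamma h_1h_2+\alpha h_2^2\big).
\label{eq:form}
\end{equation}
If $\alpha=1$, $p>1$, $\gamma^2\leq4(p-1)$ and $g(0)=0$, then $\re[(\bar z-\bar z')(g(z)-g(z'))]>0$ whenever $z\neq z'$.
\end{lemma}

\pf{Proof} The derivative of $|z+th|$ at $t=0$ is $h_1$, and (\ref{eq:form}) follows from the product rule. Under the further assumptions, $g$ is continuous, and the form in (\ref{eq:form}) is positive semidefinite with at most one null direction. Integrate it along the segment from $z'$ to $z$. If the line containing the segment passes through the origin, then $h_2=0$ and the form is positive. Otherwise $h_1/h_2$ is strictly monotone along the segment, so the form vanishes at most once. \done

The last lemma is a one variable form of the principle in \cite{EMT2003}. A short proof is included in the appendix.

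\begin{lemma}\label{le:3}
Let $f_1,\dots,f_q\in\mathcal K[u]$ have coefficients with rational real and imaginary parts. Let $d_k\geq\deg f_k$, and write $f_k(\infty)$ for the coefficient of $u^{d_k}$. Suppose that $f_1(u),\dots,f_q(u)$ positively span $\mathcal K$ for every $u\in[0,\infty]$. Then $\sum_kP_kf_k=0$ for some polynomials $P_k$, all nonzero, with nonnegative integer coefficients.
\end{lemma}

\section{Observability of the NDS at Every Size}

For a pair $w=(v,z)$, define
\[
F_p(w)=\sum_{z_j\neq0}v_j\bar z_j|z_j|^{p-2},\qquad J(w)=\{j:\ |z_j|=\|z\|_\infty\}.
\]
The following are called \emph{test functions}, with $\beta$ real:
\begin{align}
T_{p,\beta}(w)&=\re F_p(w)+\beta\im F_p(w),&&1<p<\infty,\quad(p-2)^2\beta^2\leq4(p-1),\label{eq:T1}\\
T^{\log}_{2,\beta}(w)&=\re F_2(w)+\beta\sum_{z_j\neq0}\im(v_j\bar z_j)\ln|z_j|,&&|\beta|\leq2,\label{eq:T2}\\
T_1(w)&=\re F_1(w)+\sum_{z_j=0}|v_j|,\\
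T_\infty(w)&=\max_{j\in J(w)}\re(v_j\bar z_j).
\end{align}
Resistors neither produce nor absorb the reactive power $\im F_2$. Accordingly, let $\mathcal S_*(\lambda)=\mathcal S(\lambda)$ if $\im F_2$ takes both a positive and a negative value on $\mathcal S(\lambda)$. Otherwise let $\mathcal S_*(\lambda)=\{w\in\mathcal S(\lambda):\im F_2(w)=0\}$.

With these definitions, the SCM and the network size can both be eliminated. The proof is in the appendix.

\begin{theorem}\label{th:1}
Let a library and $\lambda\in\mathcal C\cup\{\infty\}$ be given. No leaky NDS built from the library has $\lambda$ as an unobservable mode, if and only if both of the following hold:
\begin{itemize}
\item for every type, the matrix $\col\{\lambda E-A_{\bf xx},C_{\bf x},A_{\bf zx}\}$ is of FCR;
\item at least one test function is nonnegative on the whole of $\mathcal S_*(\lambda)$.
\end{itemize}
\end{theorem}

When $\lambda$ is real or infinite, all imaginary parts vanish. For $z\neq0$, each test function then has the sign of the right derivative of the convex function $t\mapsto\|z+tv\|_p$ at $t=0$. The second condition therefore says that, for some $p\in[1,\infty]$,
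\begin{equation}
\|z+tv\|_p\geq\|z\|_p\qquad\text{for all }(v,z)\in\mathcal S(\lambda)\text{ and }t\geq0.
\end{equation}
The choice $p=2$ is the usual energy argument. The exponent may vary with $\lambda$, but it must be the same for all types.

\begin{corollary}\label{co:1}
The conditions of Theorem~\ref{th:1} are necessary for excluding the unobservable mode $\lambda$ from all floating NDSs, and hence from all resistive NDSs. Conversely, suppose that no isolated subsystem ($N=1$, $\Phi=0$) has the unobservable mode $\lambda$, and that a function in (\ref{eq:T1}) or (\ref{eq:T2}) is nonnegative on $\mathcal S_*(\lambda)$. Then no resistive NDS has this unobservable mode.
\end{corollary}

Since a resistive SCM is symmetric, the corresponding results on controllability follow by transposing each subsystem.

For the circuit of \cite{Zhou2019} with $R_{13}R_{24}=R_{23}R_{14}$, the set $\mathcal S(\lambda)$ contains the pair with $z=\col\{R_{13},-R_{23}\}$ and $v_j=(\lambda C_j+R_{j3}^{-1}+R_{j4}^{-1})z_j$. If $\lambda$ is real and sufficiently negative, every test function is negative at this pair. The inequality found there is thus also necessary for all networks of copies of that circuit to be observable. The next section shows that such an algebraic answer is not available in general.

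\section{Dependence of the Criterion on Subsystem Parameters}

Consider the following RC subsystem $\mathbf\Sigma(r,C_1,C_2)$, with $r\in\{2,3\}$ and $C_1,C_2>0$. Four nodes with potentials $x_0,\dots,x_3$ have capacitors $C_0=12$, $C_1$, $C_2$ and $C_3=7$ to ground. For $j=1,2,3$, a further node without a capacitor is joined to node $j-1$ by a conductance $6r_j$ and to node $j$ by a conductance $6$, where $(r_1,r_2,r_3)=(2,2,r)$. The potentials of these three further nodes are the external outputs. Nodes $1,2,3$ are the ports.

This is a descriptor subsystem with seven states. Every resistive NDS built from it is well-posed, because $A_{\bf zv}=0$. It is also regular, because its nodal admittance matrix is positive definite for $\lambda>0$. Each state is either a capacitor voltage or an output, so $\infty$ is never an unobservable mode.

When the outputs vanish, Kirchhoff's current law gives $x_j=-r_jx_{j-1}$ and $12(\lambda+1)x_0=0$. For finite $\lambda\neq-1$, this forces $x=0$ and $v=0$. Hence there are no $L$ blocks, and the test of \cite{Zhou2019} comes down to the single matrix $X(-1)-\Phi Y(-1)$. The set $\mathcal S(-1)$ consists of the pairs
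\begin{equation}
z=\alpha\,\col\{1,-2,2r\},\qquad v=\col\{-\mu z_1,\ \nu z_2,\ -z_3\},\qquad\alpha\in\mathcal R,
\label{eq:pair}
\end{equation}
where $\mu=C_1-18$ and $\nu=6+6r-C_2$. The isolated subsystem is completely observable, since $v=0$ implies $\alpha=0$. For $\alpha\neq0$,
\begin{equation}
F_p(w)=|2\alpha|^p\big(\nu-\mu2^{-p}-r^p\big),\qquad T_1(w)=F_1(w),\qquad T_\infty(w)<0.
\label{eq:Fp}
\end{equation}

\begin{theorem}\label{th:2}
Let $\theta=\ln3/\ln6$ and $30\leq C_1\leq66$. Every resistive NDS made of copies of $\mathbf\Sigma(3,C_1,C_2)$ is completely observable, if and only if
\begin{equation}
C_2\leq24-\frac{(C_1-18)^\theta}{\theta^\theta(1-\theta)^{1-\theta}}.
\label{eq:thr}
\end{equation}
The same holds for leaky NDSs and for floating NDSs. The set of these pairs $(C_1,C_2)$ is not semialgebraic.
\end{theorem}

By the Tarski--Seidenberg theorem \cite{BCR1998}, a condition formed from finitely many polynomial equations and inequalities, with quantifiers over finitely many real variables, defines a semialgebraic set. This covers rank conditions on matrices rational in the parameters, conditions on their null spaces and KCFs, requirements imposed at every $\lambda$, and linear matrix inequalities. No combination of such conditions, of a size depending only on the subsystem dimensions, can therefore replace Theorem~\ref{th:1}.

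One might instead apply the rank test of \cite{Zhou2019} to all networks up to some size. The next theorem shows how large this size must be.

\begin{theorem}\label{th:3}
Consider NDSs made of copies of $\mathbf\Sigma(2,82,C_2)$. If $C_2\leq2$, every resistive NDS is completely observable. If $C_2=2+\epsilon$ with $0<\epsilon\leq1$, put
\[
\omega=\arccos(1-\epsilon/16),\qquad K=\lfloor\pi/\omega\rfloor.
\]
Then the least number $N_{\min}$ of subsystems in a resistive NDS that is not completely observable satisfies
\begin{equation}
\tfrac12\,8^{K-2}<N_{\min}\leq40(K+2)^7\,8^{K+2}.
\label{eq:size}
\end{equation}
The same bounds hold for floating NDSs. In particular, as $\epsilon\to0$,
\[
\ln N_{\min}=\frac{\pi\sqrt8\,\ln8}{\sqrt\epsilon}+O\Big(\ln\frac1\epsilon\Big).
\]
\end{theorem}

Both theorems are proved in the appendix. At the threshold $C_2=2$, Equation (\ref{eq:Fp}) becomes $F_p(w)=-|\alpha|^p(2^p-8)^2$. Including this circuit in a library therefore forces $p=3$ at $\lambda=-1$, which yields a computational lower bound.

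\begin{corollary}\label{co:2}
Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm decides, for a library of two types with rational matrices, whether all resistive NDSs built from it are completely observable. This holds even if all these NDSs are well-posed and regular and $-1$ is their only possible unobservable mode. It also holds for leaky and for floating NDSs.
\end{corollary}

\pf{Proof} By \cite[Theorem 1.1]{HO2010}, unless $\mathrm P=\mathrm{NP}$, the induced norm $\|H\|_3$ of a matrix $H\in\{-1,0,1\}^{n\times n}$ cannot be computed to relative error $\eta$ in time polynomial in $n$ and $1/\eta$. Given $H\neq0$ and a rational $\gamma>0$, take the types $\mathbf\Sigma(2,82,2)$ and
\[
\dot x=-x,\qquad z=\col\{\gamma x,Hx\},\qquad y=v-\col\{\gamma x,-Hx\}.
\]
Every resistive NDS is well-posed, since $A_{\bf zv}=0$. Its pencil is block triangular, with diagonal blocks $(\lambda+1)I$ and the pencil of a resistive NDS of RC subsystems, so it is regular. The second type is observable in isolation, and its zero output equations force $x=0$ and $v=0$ for $\lambda\neq-1$. At $\lambda=-1$, it has $F_3=\gamma^3\|x\|_3^3-\|Hx\|_3^3$.

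By Theorem~\ref{th:1} and Corollary~\ref{co:1}, all NDSs in any one of the three classes are completely observable exactly when $\|H\|_3\leq\gamma$. Since $1\leq\|H\|_3\leq n$, bisection on $\gamma$ would approximate this norm in polynomial time. \done

\section{A Numerical Example}

Take the circuit of Theorem~\ref{th:3}. Its conductances are $12$ and $6$, and its capacitances are $12$, $82$, $C_2$ and $7$. Equation (\ref{eq:size}) gives the following values.

\begin{center}
\begin{tabular}{c|c|c}
$C_2$&$K$&smallest unobservable resistive NDS\\ \hline
$3$&$8$&$10^{5}<N_{\min}<10^{18}$\\
$2.1$&$28$&$10^{23}<N_{\min}<10^{40}$\\
$2.01$&$88$&$10^{77}<N_{\min}<10^{97}$\\
$2$&--&none exists
\end{tabular}
\end{center}

For $C_2=2.01$, the matrix $X(-1)-\Phi Y(-1)$ is thus of FCR for every topology and all resistances with up to $10^{77}$ subsystems, and yet it loses rank for a larger network.

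The energy argument detects none of this, because $F_2(w)=-4\alpha^2(2+C_2)$ is negative for every $C_2>0$. Indeed, if $\Phi$ may be any symmetric negative semidefinite matrix, then $\Phi=vv^T/(z^Tv)$ already makes a single subsystem unobservable. The large sizes come from the sign pattern and diagonal dominance in (\ref{eq:res}). They concern exact loss of rank, and give no information on the conditioning of the smaller networks.

\section{Concluding Remarks}

For leaky resistive connections, the absence of an unobservable mode from networks of all sizes has been characterized by conditions on the subsystems alone. These conditions involve a continuum of $\ell_p$ norms. Already for three-port RC circuits they are not semialgebraic, and the first network that reveals their failure can be doubly exponentially large. In general, the rank conditions of \cite{Zhou2019} therefore cannot be freed from the SCM while remaining exact rank conditions.

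Two questions are left open. Without leaks, Corollary~\ref{co:1} does not decide the libraries for which only $T_1$ or $T_\infty$ is nonnegative. Moreover, the proof of Theorem~\ref{th:1} uses compactness, and gives no bound on the smallest unobservable network for a general library.

\renewcommand{\theequation}{a.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix: Proofs of the Technical Results}

\pf{Proof of Lemma \ref{le:3}} Identify $\mathcal K$ with $\mathcal R$ or $\mathcal R^2$. Let $H(t)$ be the real matrix with columns $(1-t)^{d_k}f_k(t/(1-t))$. Its entries are polynomials with rational coefficients, and its columns positively span $\mathcal K$ for each $t\in[0,1]$. Hence $H(t)$ has full row rank, and has a null vector with all entries positive. The polynomial matrix
\[
\Pi=\det(HH^T)I-H^T\operatorname{adj}(HH^T)H
\]
is a positive multiple of the orthogonal projector onto the null space of $H$. Thus each point of $[0,1]$ has a neighbourhood on which $\Pi(t)a>0$ entrywise for some constant vector $a$. A partition of unity gives a continuous $a(t)$ with $\Pi(t)a(t)>0$ on $[0,1]$. By uniform approximation, $a(t)$ may be taken polynomial with rational coefficients.

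Put $b=\Pi a$ and $P_k(u)=(1+u)^{D-d_k}b_k(u/(1+u))$. Then $Hb=0$ gives $\sum_kP_kf_k=0$. For large $D$, each $P_k$ is a polynomial that is positive on $[0,\infty)$. P\'olya's theorem \cite{Polya1928} states that such a polynomial has positive coefficients after multiplication by any sufficiently high power of $1+u$. Increase $D$ and clear denominators. \done

\pf{Proof of Theorem \ref{th:1}} By Lemma~\ref{le:1}, the first condition is necessary, and we assume it from now on. The argument $\lambda$ is suppressed.

\step{Sufficiency} Suppose that a leaky NDS has pairs $w_i\in\mathcal S$ with $v=\Phi z$ and $z\neq0$. Since $\Phi$ is real and symmetric, $\sum_i\im F_2(w_i)=0$, so every $w_i$ lies in $\mathcal S_*$. We show that each test function is negative at some $w_i$.

The functions (\ref{eq:T1}) and (\ref{eq:T2}) equal $\sum_j\re[\bar v_jg(z_j)]$, with $g(z)=(1+\ii\beta)z|z|^{p-2}$ and $g(z)=(1+\ii\beta\ln|z|)z$ respectively, and $g(0)=0$. Lemma~\ref{le:2} applies with $\gamma=(p-2)\beta$ in the first case, and with $p=2$, $\gamma=\beta$ in the second. By (\ref{eq:sum}), the sum of the test function over the $w_i$ is negative.

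Next, $\sum_iT_1(w_i)$ is the right derivative of $\|(I+t\Phi)z\|_1$ at $t=0$. For small $t>0$, the matrix $I+t\Phi$ is entrywise nonnegative, with column sums at most $1-t\min_ac_a$. This derivative is therefore negative. Finally, every port with $|z_a|=\|z\|_\infty$ satisfies $\re(v_a\bar z_a)\leq-c_a|z_a|^2<0$. So $T_\infty$ is negative on any subsystem containing such a port.

\step{Necessity} Assume that every test function is negative somewhere on $\mathcal S_*$. We construct a leaky NDS with $v=\Phi z$ and $z\neq0$. There are three cases:
\begin{itemize}
\item[(A)] $\mathcal K=\mathcal R$;
\item[(B)] $\mathcal K=\mathcal C$, and $\im F_2$ takes both signs on $\mathcal S_*$;
\item[(C)] $\mathcal K=\mathcal C$, and $\im F_2=0$ on $\mathcal S_*$.
\end{itemize}
In cases (A) and (B), put $\phi_p=F_p$. In case (C), all pairs that occur will have $\im F_2=0$, and we put
\[
\phi_p=\re F_p+\ii\,\frac{\im F_p}{p-2},\qquad\phi_2=\re F_2+\ii\sum_{z_j\neq0}\im(v_j\bar z_j)\ln|z_j|.
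\]
On pairs with nonzero potentials, $\phi_p(w)$ is jointly continuous in $p$ and $w$. In case (C), this holds because its imaginary part is the mean of $\partial_s\im F_s$ over $s$ between $2$ and $p$.

\step{Step 1: cells} A \emph{cell} is a finite circuit of resistors and subsystems, not necessarily connected, with a potential in $\mathcal K$ at each node and potential zero at ground. Each subsystem carries a pair from the space of its type. The ports are distinct nodes, and each has a positive conductance to ground. Some nodes other than ports, all with nonzero potential, are designated \emph{terminals}. Kirchhoff's current law is required at all other nodes except ground.

A cell is described by the pair $(v,z)$ of the currents that must be injected at its terminals and the potentials of these terminals. Multiplying all signals by a nonzero element of $\mathcal K$ gives another cell. Let $\mathcal P$ consist of the following cells.
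\begin{itemize}
\item A unit resistor from a potential $a\neq0$ to ground, with $v=z=a$.
\item A unit resistor between distinct nonzero potentials $a,b$, with $v=\col\{a-b,b-a\}$ and $z=\col\{a,b\}$.
\item The cells $w^\delta$, for nonzero $w=(v,z)\in\mathcal S_*$ with rational $\im F_2(w)$ and sufficiently small $\delta>0$. Here every port of a subsystem carrying $w$ receives a conductance $\delta$ to ground. Unless $v_j=z_j=0$, port $j$ is also joined by a conductance $1/\delta$ to a terminal with current $v_j'=v_j+\delta z_j$ and potential $z_j'=z_j+\delta v_j'$.
\end{itemize}
The rationality requirement matters only in case (B). There it is met after a positive scaling, which multiplies $\phi_p$, $T_1$ and $T_\infty$ by positive numbers.

We have $\im F_2(w^\delta)=\im F_2(w)$, and $\im F_2=0$ for resistors. As $\delta\to0$,
\begin{equation}
\phi_p(w^\delta)\to\phi_p(w)\quad(1<p<\infty),\qquad\re F_1(w^\delta)\to T_1(w).
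\label{eq:lim}
\end{equation}
Indeed, a port with $z_j=0$ contributes $\delta^{p-1}|v_j|^p$ to $F_p(w^\delta)$. Also, $T_\infty(w)<0$ implies $T_\infty(w^\delta)<0$ for small $\delta$.

\step{Step 2: for each $p\in[1,\infty)$, the set $\phi_p(\mathcal P)$ positively spans $\mathcal K$} Otherwise, some nonzero functional $\alpha\re\phi_p+\beta\im\phi_p$ is nonnegative on $\mathcal P$, where $\beta=0$ in case (A). The resistor to ground gives $\alpha\geq0$. The functional equals $\sum_j\re[\bar v_jg(z_j)]$ with $g$ as in Lemma~\ref{le:2}, where $\gamma=(p-2)\beta$ in cases (A) and (B), and $\gamma=\beta$ in case (C).

Evaluate it on the resistor between $1+th$ and $1$, divide by $t^2$, and let $t\to0$. By (\ref{eq:form}), we get $\gamma^2\leq4\alpha^2(p-1)$ in the complex cases. In case (A) this inequality is trivial.

If $\alpha=0$, then $\beta\neq0$ and $\gamma=0$. This means case (B) with $p=2$, and contradicts the fact that $\im F_2$ takes both signs. So we may take $\alpha=1$. For $p>1$, the functional is then one of (\ref{eq:T1}) and (\ref{eq:T2}). For $p=1$, it is $\re F_1$. By (\ref{eq:lim}), some test function is nonnegative on $\mathcal S_*$, contrary to the assumption.

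\step{Step 3: one finite family for all $p$} Put $\phi_\infty(w)=\sum_{j\in J(w)}v_j\bar z_j$. For a cell $w$, let $\check w$ be the pair obtained by deleting the terminals with zero current and listing every other terminal twice, each time with half its current. This leaves $\phi_p$ unchanged for finite $p$.

Choose $w_1=w^\delta\in\mathcal P$ with $T_\infty(w)<0$ and $T_\infty(w_1)<0$. In the complex cases, there is a $\sigma>0$ such that the numbers $v_j\bar z_j$ of $w_1$, $j\in J(w_1)$, lie in the first of the open convex sectors
\[
\mathcal A_1=\{\xi:\re\xi<-\sigma|\im\xi|\},\qquad\mathcal A_{2},\mathcal A_3=\{\xi:0<\re\xi<\pm\sigma\im\xi\}.
\]
Let $w_2,w_3$ be the resistors between $1$ and $1-t(\sigma/2\pm\ii)$, for a small $t>0$. Their terminal of largest modulus is $1$, where $v\bar z$ lies in $\mathcal A_2$ and $\mathcal A_3$ respectively. Any three points $\xi_k\in\mathcal A_k$ positively span $\mathcal C$, since $-\xi_1$ lies strictly inside the cone generated by $\xi_2$ and $\xi_3$. In case (A), use instead $\mathcal A_1=(-\infty,0)$ and $\mathcal A_2=\mathcal A_3=(0,\infty)$, with resistors to ground as $w_2,w_3$.

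For $k\leq3$, $p\geq2$, and $w'=(v',z')$ in a small closed neighbourhood of $\check w_k$, we have uniformly
\[
\|z'\|_\infty^{2-p}F_p(w')=\sum_{j\in J(\check w_k)}t_jv_j'\bar z_j'+O(\kappa^p),
\]
where $\kappa<1$, $0\leq t_j\leq1$ and $\max_jt_j=1$. The sum stays in a compact subset of $\mathcal A_k$. Hence there is a $Q>2$, independent of $w'$, such that $F_p(w')\in\mathcal A_k$ for $p\geq Q$. Also $\phi_\infty(w')\in\mathcal A_k$. For $2<p<\infty$, the value $\phi_p$ is obtained from $F_p$ by an invertible real linear map, which preserves positive spanning.

Step 2 and compactness now give further cells $w_4,\dots,w_q\in\mathcal P$, each with some nonzero terminal current, whose values $\phi_p$ positively span $\mathcal K$ for every $p\in[1,Q]$. By joint continuity, we obtain the following property.
\begin{itemize}
\item[(P)] If each $w_k'$ is close enough to $\check w_k$ and has the same $\im F_2$, then $\phi_p(w_1'),\dots,\phi_p(w_q')$ positively span $\mathcal K$ for every $p\in[1,\infty]$.
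\end{itemize}

\step{Step 4: moving the terminals onto a group} For a multiple $n$ of $4$, put $\rho=1+1/n$. Let $\mathcal U$ be the group of $n$-th roots of unity that lie in $\mathcal K$, and let $\mathcal G=\{\rho^l\tau:l\text{ an integer},\ \tau\in\mathcal U\}$. The distance from any fixed point of $\mathcal K$ to $\mathcal G$ tends to zero as $n\to\infty$.

In each $w_k$, make the terminals with zero current ordinary nodes. Consider another terminal, with current $v$ and potential $z$, and fix a small $\eta>0$. In the complex cases, choose $a_\pm\in\mathcal G$ close to $z+\eta v(1\pm\ii\eta)$. The vectors $v(1\pm\ii\eta)$ are independent over $\mathcal R$, so
\[
v=c_+(a_+-z)+c_-(a_--z)
\]
with positive $c_\pm$ close to $1/(2\eta)$. In case (A), obtain the same equation with $c_+=c_-$ and $a_+=a_-\in\mathcal G$ close to $z+\eta v$. Join the old terminal by conductances $c_\pm$ to two new terminals with potentials $a_\pm$, and make it an ordinary node.

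The new terminal currents are $c_\pm(a_\pm-z)$. Since $\im[(a_\pm-z)\bar a_\pm]=\im[(a_\pm-z)\bar z]$, the value $\im F_2$ is unchanged. Taking first $\eta$ small and then $n$ large, we get cells $w_k'$ to which (P) applies, with all terminal potentials in $\mathcal G$. Scale them by a power of $\rho$ so that these potentials have modulus at least $1$. This preserves positive spanning and the rationality of $\im F_2$.

\step{Step 5: a polynomial identity} To a cell with terminal potentials $z_j\in\mathcal G$, where $|z_j|=\rho^{l_j}\geq1$, assign the polynomial
\[
f(u)=\sum_j\frac{v_j}{z_j}u^{l_j},\qquad\text{with formal degree }d=\max_jl_j.
\]
Then $f(\rho^p)=F_p$, and the coefficient $f(\infty)$ of $u^d$ is a positive multiple of $\phi_\infty$. Scaling the cell by $\rho^l\tau$ multiplies $f$ by $u^l$. The unit resistor from $1$ to ground has the polynomial $1$. The one between $1$ and $\rho\tau$ has
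\[
e_\tau(u)=1-\rho\tau+(1-\bar\tau/\rho)u.
\]
Taking real and imaginary parts coefficientwise, we have
\[
e_1(u)=(\rho-1)(u-\rho)/\rho,\qquad\im e_{\pm\ii}(u)=\pm(u-\rho^2)/\rho.
\]
Add to the family $w_k'$ the resistors with polynomials $1$ and $e_1$, and in the complex cases also those with $e_{\ii}$ and $e_{-\ii}$. Their values positively span $\mathcal K$ for $0\leq u<\rho$. Let $f_k$ and $d_k$ be the polynomials and formal degrees of the enlarged family.

In cases (A) and (B), put $\hat f_k=f_k$. In case (C), each $\im f_k$ vanishes at $\rho^2$, and we use the polynomials
\[
\hat f_k=\re f_k+\ii\,\frac{u+1}{u-\rho^2}\,\im f_k.
\]
These have degree at most $d_k$ and satisfy $\hat f_k(\infty)=f_k(\infty)$. At $u=\rho^p$, including $p=2$, the number $\im\hat f_k(u)$ equals $\im\phi_p$ times a positive factor independent of $k$. For $0\leq u<\rho$, it equals $\im f_k(u)$ times a nonzero factor independent of $k$. In all three cases, the values $\hat f_k(u)$ therefore positively span $\mathcal K$ for every $u\in[0,\infty]$. Dividing by $(1+u)^{d_k}$ and using compactness shows that this survives small changes of the coefficients.

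We next make the coefficients rational. In the complex cases, write
\[
\im f_k=(u-\rho^2)s_k(u)+\im f_k(\rho^2).
\]
The last term is rational, and $\deg s_k<d_k$. Adjoin to the cell resistors whose polynomials are small positive multiples of $u^le_{\ii}$, $0\leq l<d_k$, chosen so that $s_k$ gets rational coefficients. Then, in all cases, adjoin resistors to ground whose polynomials are small positive multiples of $u^l$, $0\leq l\leq d_k$, chosen so that $\re f_k$ gets rational coefficients. Neither operation changes $d_k$ or $\im f_k(\rho^2)$.

Lemma~\ref{le:3} now applies to the $\hat f_k$. It gives nonzero polynomials $P_k=\sum_lP_{kl}u^l$ with nonnegative integer coefficients such that $\sum_kP_k\hat f_k=0$. Since the $P_k$ are real, also
\begin{equation}
\sum_kP_kf_k=0.
\label{eq:syz}
\end{equation}

\step{Step 6: assembly} For every $k$, $l$ and $\tau\in\mathcal U$, take $P_{kl}$ copies of cell $k$ scaled by $\rho^l\tau$. Merge all terminals that have the same potential. Let $a\in\mathcal G$ have modulus $\rho^m$. A terminal of this modulus is moved to $a$ by exactly one rotation in $\mathcal U$, and its current is then $av_j/z_j$. The total current to be injected at $a$ is therefore $a$ times the coefficient of $u^m$ in (\ref{eq:syz}), which is zero. Kirchhoff's current law thus holds at every node, and the ports are still distinct nodes.

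Eliminate the nodes other than ports and ground one at a time, by the star--mesh transformation. This preserves the remaining potentials and the port currents, and only adds nonnegative conductances among the remaining nodes and ground. The result is a leaky NDS with $v=\Phi z$. It contains a scaled copy of the subsystem in $w_1$, so $z\neq0$. By Lemma~\ref{le:1}, $\lambda$ is an unobservable mode of this NDS. \done

\pf{Proof of Corollary \ref{co:1}} Necessity follows from Theorem~\ref{th:1} and Lemma~\ref{le:1}(b). For the converse, take a null vector of $\Xi(\lambda)$ over $\mathcal K$ for a resistive NDS. As above, its pairs lie in $\mathcal S_*$, so the left side of (\ref{eq:sum}) is nonnegative. By the strict inequality in Lemma~\ref{le:2}, no resistor carries current. Hence $v=0$, and the assumption on the isolated subsystems gives $x=0$. \done

\pf{Proof of Theorem \ref{th:2}} Here $\mu=C_1-18\in[12,48]$ and $\nu=24-C_2$. Since $2^\theta=3^{1-\theta}$, the weighted arithmetic--geometric mean inequality gives
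\[
\mu2^{-p}+3^p\geq m(\mu):=\frac{\mu^\theta}{\theta^\theta(1-\theta)^{1-\theta}}.
\]
Equality holds when $6^p=\mu\ln2/\ln3$, and this $p$ exceeds $1$. If $\nu\geq m(\mu)$, then $T_{p,0}\geq0$ on $\mathcal S(-1)$ for this $p$, and Corollary~\ref{co:1} shows that all resistive NDSs are completely observable. If $\nu<m(\mu)$, then by (\ref{eq:Fp}) every test function takes a negative value. Theorem~\ref{th:1} and Lemma~\ref{le:1}(b) then give a leaky and a floating NDS that are not completely observable. This proves (\ref{eq:thr}).

Taking $p=2$ shows that $m(\mu)\leq21$, so the boundary curve in (\ref{eq:thr}) lies in the region $C_2>0$. If the set were semialgebraic, a nonzero polynomial would vanish on this curve. Some nonzero polynomial would then vanish at $(\mu,\mu^\theta)$ for all $\mu\in[12,48]$. But $\theta$ is irrational, so the functions $\mu^{k+l\theta}$ with integers $k,l\geq0$ have distinct exponents and are linearly independent on this interval. This is a contradiction. \done

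\pf{Proof of Theorem \ref{th:3}} Here $\mu=64$ and $\nu=18-C_2$. If $C_2\leq2$, then $F_3\geq0$ by (\ref{eq:Fp}), and Corollary~\ref{co:1} applies. Now let $C_2=2+\epsilon$. Then $\nu=16\cos\omega$ and $K\geq8$.

\step{Lower bound} Suppose that a resistive NDS with $N$ subsystems is not completely observable. Its subsystems then carry pairs (\ref{eq:pair}) with $v=\Phi z$ and real amplitudes $\alpha_i$, normalized so that $\max_i|\alpha_i|=1$. Define
\[
s_0=\tfrac12\sin\omega,\qquad s_l=\sin((l+1)\omega)\quad(1\leq l<K),\qquad s_l=0\quad(l\geq K).
\]
Since $\sin t/t$ decreases on $(0,\pi]$, we have $0\leq s_{l+1}\leq4s_l$ for all $l$. Hence the odd function $g$ on $[-4,4]$ given by
\[
g(t)=4^{-l}s_l\qquad\text{for }2^{1-l}<t\leq2^{2-l},\quad l=0,1,\dots,
\]
is nondecreasing. By (\ref{eq:sum}), $\sum_av_ag(z_a)\leq0$.

A subsystem with $2^{-k-1}<|\alpha_i|\leq2^{-k}$ contributes $4^{1-k}|\alpha_i|\Delta_k$ to this sum, where
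\[
\Delta_k=2s_{k+1}\cos\omega-s_k-s_{k+2}.
\]
The sine recurrence gives $\Delta_k=0$, except for
\[
\Delta_0=\tfrac12\sin\omega,\qquad\Delta_{K-2}=\sin((K+1)\omega)\geq-\sin\omega,\qquad\Delta_{K-1}=-\sin(K\omega)\geq-\sin\omega.
\]
Thus a subsystem with $|\alpha_i|=1$ contributes $2\sin\omega$, and every subsystem contributes at least $-4\cdot8^{2-K}\sin\omega$. It follows that $N-1\geq\frac12\,8^{K-2}$.

\step{Upper bound} Put $L=K+2$, $\delta=L^{-3}$, $M=16L^3$ and $\eta=2^{1/M}$. For $1\leq k<L$, let
\[
\tilde n_k=L^4\,8^{L-k}\sin(k\pi/L),\qquad n_k=\lceil\tilde n_k\rceil,
\]
and let both numbers be zero for all other $k$. For $1\leq k<L$, we have $\tilde n_k\geq L^3$, so $n_k\leq(1+\delta)\tilde n_k$. Moreover, $64\tilde n_{k+1}+\tilde n_{k-1}=16\tilde n_k\cos(\pi/L)$. Since $\omega>\pi/(L-1)$,
\[
\cos\frac\pi L-\cos\omega\geq\frac{\pi}{L(L-1)}\sin\frac\pi L\geq2\delta.
\]
Hence $(1+\delta)\cos\omega\leq(1-\delta)\cos(\pi/L)$, and for every integer $k$,
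\begin{equation}
16n_k\cos\omega\leq(1-\delta)(64n_{k+1}+n_{k-1}).
\label{eq:slack}
\end{equation}

For $1\leq k<L$ and $1\leq i\leq M$, take $n_k$ subsystems with amplitude $2^k\eta^i$ and $n_k$ with amplitude $-2^k\eta^i$. By symmetry, it suffices to connect the ports of positive potential, and to connect the others in the same way. At a positive potential, ports 1 and 3 emit current and port 2 absorbs it. At the potential $2^l\eta^i$, the total emitted current is $\eta^iS_l$ and the total absorbed current is $\eta^iD_l$, where
\[
S_l=2^l(64n_l+n_{l-2}),\qquad D_l=2^{l+4}n_{l-1}\cos\omega.
\]
A suitable resistor carries any prescribed positive current from a port to a port of strictly lower potential, or to ground. It is therefore enough to cover each absorbed current by currents emitted at strictly higher potentials.

By (\ref{eq:slack}), $D_l\leq(1-\delta)S_l$. For $i<M$, feed the potential $2^l\eta^i$ from $2^l\eta^{i+1}$. At least a fraction $\delta$ of the current emitted at each potential remains unused. Feed the potential $2^l\eta^M=2^{l+1}$ from the unused currents at $2^{l+1}\eta^i$, $1\leq i\leq M$. These total at least
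\[
M\delta S_{l+1}\geq16\cdot2^{l+1}n_{l-1}\geq2D_l,
\]
as required. Send all remaining current to ground.

This gives a resistive NDS with the unobservable mode $-1$. Its number of subsystems is
\[
2M\sum_kn_k\leq32L^3\cdot2L^4\cdot8^L/7\leq10L^78^L.
\]
Lemma~\ref{le:1}(b) gives a floating one with at most $40L^78^L$ subsystems, which proves (\ref{eq:size}). The asymptotic formula follows from $\omega=\sqrt{\epsilon/8}\,(1+O(\epsilon))$. \done

\end{document}
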